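\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\DReg}{\textup{D-Regret}}

\title{Restarted Policy Optimization is Optimistic on Average\\ in Non-stationary MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
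We give a short, self-contained proof of the dynamic regret bound of Zhong, Chen, Yang, Wang and Szepesv\'ari for PROPO, a policy optimization algorithm for non-stationary linear kernel Markov decision processes (MDPs). The proof rests on one observation: the average of the value estimates between two restarts is nearly optimistic for every MDP met between those restarts. This follows by backward induction, and it replaces the whole analysis of moving benchmark policies and their visitation measures. The algorithm, assumptions and parameters are unchanged. The resulting inequality is stronger than the original, since it does not involve the variation of the benchmark policies. We also show that a condition used tacitly in the original proof, that the sliding window be no longer than the run up to a constant, cannot be dropped, and we give the bound that holds without it.
\end{abstract}

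\section{Introduction}

Optimistic value iteration has a simple analysis. Backward induction shows that the estimated value dominates the value of every policy, so the benchmark disappears from the regret, and it only remains to add up the bonuses along the agent's own trajectories \citep{azar}. Policy optimization does not act greedily, and its value estimates need not be optimistic in this sense. The usual remedy is to expand the regret along the trajectories of the benchmark policy \citep{cai}.

This expansion becomes laborious in a changing environment. \citet{zhong} use it to prove their main theorem, a dynamic regret bound for periodically restarted optimistic policy optimization (PROPO) in non-stationary linear kernel MDPs. Three moving objects must then be controlled: (i) the benchmark policy, (ii) the state distribution that it generates, and (iii) the model parameters in the regression window. We address the following question:
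\begin{center}
Can PROPO be analyzed as simply as optimistic value iteration?
\end{center}

It can, once we average. Call the episodes between two restarts a segment, and let $\bar Q_h,\bar V_h$ be the averages of the estimates over a segment. The exponential weights update gives $\bar V_h\ge\max_a\bar Q_h-\gamma$ at every state, with $\gamma$ small. The Bellman backup is affine, so optimistic evaluation survives averaging: $\bar Q_h\ge r_h^j+\PP_h^j\bar V_{h+1}-\epsilon_h^j$ for every episode $j$ of the segment, where $\epsilon_h^j$ is the drift near $j$. Up to these errors, we have the two inequalities of optimistic value iteration. Objects (i) and (ii) therefore never appear. Table~\ref{tab} compares the two proofs.

\begin{table}[t]
\centering\small
\begin{tabular}{|p{2.9cm}|p{6.5cm}|p{5.3cm}|}
\hline
 & \citet{zhong} & This paper\\ \hline
Benchmark value & Expansion along benchmark trajectories, then KL mirror descent analysis & Exponential weights inequality, then backward induction\\ \hline
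Moving benchmark & Frozen on each segment, at a cost in $P_T$ & Not needed\\ \hline
Moving visitation measure & Two perturbation lemmas for products of kernels, using a lemma of \citet{fei} & Not needed\\ \hline
Regression bias & Exchange of sums and spectral bounds & A scalar weighted average\\ \hline
Sampling error & Martingale with two increments per step & One increment per episode\\ \hline
Transition noise & Cited self-normalized bound & Fixed-time version, proved here\\ \hline
Sum of bonuses & Cited elliptical potential lemma & Same argument, proved here\\ \hline
\end{tabular}
\caption{Ingredients of the two proofs. Here $P_T$ is the variation of the benchmark policies.}
\label{tab}
\end{table}

\subsection{Our Contributions}
\begin{itemize}
\item We reprove the main theorem of \citet{zhong}, which is the first theorem of their Section~4.3 and Theorem~\ref{thm:main} below. The complete proof is in Section~\ref{sec:proof}. Beyond elementary probability and linear algebra, it uses only Hoeffding's lemma and the Azuma--Hoeffding inequality.
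\item The proof gives an explicit inequality for all window lengths, restart periods and stepsizes, in which $P_T$ does not occur (Theorem~\ref{thm:general}). In particular, PROPO can be tuned without knowing $P_T$.
\item We make explicit a condition on the window length that the original statement needs (Remark~\ref{rem:window}). We also adapt the induction to adversarial rewards (Appendix~\ref{app:adv}).
\end{itemize}

\subsection{Related Work}
The closest analyses are those of \citet{zhong} and of \citet{fei}, who studied restarted policy optimization with fixed transitions. Both rest on the decomposition of \citet{cai}, as does the simplified stationary analysis of \citet{liu}. Later work treats other models or algorithms. \citet{cheng} consider low-rank MDPs with adversarial rewards, \citet{li} obtain near-optimal dynamic regret for adversarial rewards and fixed transitions, and \citet{wang} revisit weighted regression for non-stationary bandits and linear mixture MDPs. The reduction of \citet{wei} also concerns a different algorithm. We know of no earlier proof of the PROPO bound that avoids tracking the benchmark.

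Our ingredients have precedents. Running an experts algorithm at each state goes back to \citet{evendar}. Combining its regret bound with backward induction on averaged values is the mechanism behind V-learning \citep{bai}; see also \citet{zhang}. V-learning maintains the average itself, whereas here it occurs only in the proof. The averaging effect of KL regularization is studied by \citet{vieillard}. Charging a restarted learner for the variation of the environment, rather than that of the comparator, follows \citet{besbes}. The exponential weights inequality is classical \citep[Theorem~2.2]{cbl}. The Gaussian mixture and determinant arguments are standard \citep{delapena,abbasi}, and the treatment of sliding windows with orthogonal features is due to \citet{cheung}. What we add is the observation that a single segment average of PROPO's estimates is nearly optimistic for all MDPs of the segment at once, and the short proof that results.

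\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$ and $\|x\|_M=\sqrt{x^\top Mx}$, and $\Pi_{[a,b]}$ is the projection onto $[a,b]$. Inequalities between functions are pointwise. The symbol $\lesssim$ hides absolute constants.

Hoeffding's lemma states that $\EE e^{\lambda X}\le\exp(\lambda\EE X+\lambda^2L^2/8)$ for all real $\lambda$ if $X$ lies in an interval of length $L$. The Azuma--Hoeffding inequality states that if $X_1,\dots,X_K\in[0,L]$ are adapted to a filtration $(\mathcal F_k)$, then $\sum_k(\EE[X_k\mid\mathcal F_{k-1}]-X_k)\le L\sqrt{K\log(1/\delta)/2}$ with probability at least $1-\delta$. For both, see \citet[Appendix~A]{cbl}.

\section{Preliminaries}
The setting is that of \citet{zhong}.

\subsection{Non-stationary MDPs}
There are $K$ episodes of $H$ steps, and $T=HK$. The state space is $\cS$ and the action space $\cA$ is finite. Step $h$ of episode $k$ has a reward function $r_h^k:\cS\times\cA\to[0,1]$ and a transition kernel $P_h^k$. Every episode starts at the same state $s_1$. In episode $k$ the agent chooses a policy $\pi^k$. At step $h$ it draws $a_h^k\sim\pi_h^k(\cdot\mid s_h^k)$, observes $r_h^k(s_h^k,a_h^k)$, and moves to $s_{h+1}^k\sim P_h^k(\cdot\mid s_h^k,a_h^k)$.

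Let $(\PP_h^kf)(s,a)$ be the mean of $f$ under $P_h^k(\cdot\mid s,a)$, and let $\cT_h^kf=r_h^k+\PP_h^kf$ be the Bellman backup. The value of a policy $\pi$ in episode $k$ is given by
\[
V_{H+1}^{\pi,k}=0,\qquad V_h^{\pi,k}(s)=\bigl\la(\cT_h^kV_{h+1}^{\pi,k})(s,\cdot),\,\pi_h(\cdot\mid s)\bigr\ra .
\]
For arbitrary benchmark policies $\pi^{*,1},\dots,\pi^{*,K}$, the dynamic regret and the benchmark variation are
\begin{align*}
\DReg(T)&=\sum_{k=1}^K\bigl(V_1^{\pi^{*,k},k}(s_1)-V_1^{\pi^k,k}(s_1)\bigr),\\
P_T&=\sum_{k=2}^K\sum_{h=1}^H\sup_s\bigl\|\pi_h^{*,k}(\cdot\mid s)-\pi_h^{*,k-1}(\cdot\mid s)\bigr\|_1 .
\end{align*}

\subsection{Model Assumptions}
\begin{assumption}[Linear Kernel MDP]\label{as:linear}
There are known features $\phi(s,a),\psi(s,a,s')\in\RR^d$ and unknown parameters $\theta_h^k,\xi_h^k\in\RR^d$ with
\[
r_h^k(s,a)=\phi(s,a)^\top\theta_h^k,\qquad P_h^k(s'\mid s,a)=\psi(s,a,s')^\top\xi_h^k .
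\]
They satisfy $\|\phi(s,a)\|_2\le1$, and each of $\|\theta_h^k\|_2$, $\|\xi_h^k\|_2$ and $\int_\cS\|\psi(s,a,s')\|_2\,\mathrm ds'$ is at most $\sqrt d$.
\end{assumption}

\begin{assumption}[Variation Budget]\label{as:budget}
For budgets $\Delta_T,\Delta_P$ with sum $\Delta>0$,
\[
\sum_{h=1}^H\sum_{k=2}^K\|\theta_h^k-\theta_h^{k-1}\|_2\le\Delta_T,\qquad
\sum_{h=1}^H\sum_{k=2}^K\|\xi_h^k-\xi_h^{k-1}\|_2\le\Delta_P .
\]
\end{assumption}

\section{Algorithm and Theory}

\subsection{PROPO}
We recall the algorithm, with both ridge parameters equal to $1$ as in the original theorem. Its inputs are positive integers $\tau,w$, a stepsize $\alpha$, and bonus multipliers $\beta,\beta'$.

\paragraph{Policy Improvement Step.}
Split $[K]$ into $\rho=\lceil K/\tau\rceil$ consecutive \emph{segments} of length $\tau$, the last possibly shorter. The policy is uniform at the start of a segment $\cI$ and is then updated multiplicatively. That is, for $k\in\cI$,
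\begin{equation}\label{eq:policy}
\pi_h^k(a\mid s)\propto\exp\Bigl(\alpha\sum_{t\in\cI,\,t<k}Q_h^t(s,a)\Bigr).
\end{equation}

\paragraph{Policy Evaluation Step.}
Episode $k$ uses the data in the window $W_k=\{t\in[K]:k-w\le t<k\}$, which may cross restarts. Set $V_{H+1}^k=0$. For $h=H,\dots,1$, let $\eta_h^k(s,a)=\int_\cS\psi(s,a,s')V_{h+1}^k(s')\,\mathrm ds'$. Writing $z_h^t=(s_h^t,a_h^t)$, compute
\begin{align*}
\Lambda_h^k&=I_d+\sum_{t\in W_k}\phi(z_h^t)\phi(z_h^t)^\top,&
\hat\theta_h^k&=(\Lambda_h^k)^{-1}\sum_{t\in W_k}\phi(z_h^t)\,r_h^t(z_h^t),\\
A_h^k&=I_d+\sum_{t\in W_k}\eta_h^t(z_h^t)\eta_h^t(z_h^t)^\top,&
\hat\xi_h^k&=(A_h^k)^{-1}\sum_{t\in W_k}\eta_h^t(z_h^t)\,V_{h+1}^t(s_{h+1}^t).
\end{align*}
With the bonuses $B_h^k=\beta\|\phi\|_{(\Lambda_h^k)^{-1}}$ and $\Gamma_h^k=\beta'\|\eta_h^k\|_{(A_h^k)^{-1}}$, put
\begin{equation}\label{eq:Q}
\begin{aligned}
Q_h^k&=\Pi_{[0,H-h+1]}\bigl(\phi^\top\hat\theta_h^k+(\eta_h^k)^\top\hat\xi_h^k+B_h^k+\Gamma_h^k\bigr),\\
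V_h^k(s)&=\la Q_h^k(s,\cdot),\pi_h^k(\cdot\mid s)\ra .
\end{aligned}
\end{equation}
Note that $\pi^k,Q^k,V^k,\eta^k$ are determined by the first $k-1$ episodes, and that $\|\eta_h^k\|_2\le H\sqrt d$.

\subsection{Regret Analysis}
The original theorem makes one more assumption.

\begin{assumption}[Orthogonal Features]\label{as:orth}
There are two orthonormal bases of $\RR^d$ such that every $\phi(s,a)$ is a multiple of a vector of the first, and every $\eta_h^k(s,a)$ is a multiple of a vector of the second.
\end{assumption}

Throughout, $\zeta\in(0,1]$, $C'\ge1$ is any absolute constant, and
\[
\iota=\log(dT/\zeta),\qquad\beta=\sqrt d,\qquad\beta'=C'H\sqrt{d\iota}.
\]

\begin{theorem}[Upper bound for arbitrary parameters]\label{thm:general}
Let Assumptions~\ref{as:linear}, \ref{as:budget} and~\ref{as:orth} hold, and let $K\ge5$. Fix any positive integers $\tau,w$ and any $\alpha>0$. With probability at least $1-\zeta$, for all benchmarks simultaneously,
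\begin{equation}\label{eq:general}
\DReg(T)\le\frac{\rho H\log|\cA|}{\alpha}+\frac{\alpha H^3K}{8}+4(w+\tau)H\sqrt d\,\Delta+10C'dH^2\iota\sqrt{K\lceil K/w\rceil}.
\end{equation}
\end{theorem}

Substituting the original parameters gives the original theorem.

\begin{theorem}[Upper bound of \citealp{zhong}]\label{thm:main}
Let Assumptions~\ref{as:linear}, \ref{as:budget} and~\ref{as:orth} hold. Write $D=P_T+\sqrt d\Delta$ and $\ell=\sqrt{\log|\cA|}$, and take
\[
\tau=\Pi_{[1,K]}\bigl(\lfloor(K\ell/D)^{2/3}\rfloor\bigr),\qquad
\alpha=\sqrt{\rho\log|\cA|/(H^2K)},\qquad
w=\Theta(d^{1/3}\Delta^{-2/3}T^{2/3}).
\]
If $w\lesssim K$, then with probability at least $1-\zeta$,
\begin{equation}\label{eq:main}
\DReg(T)\lesssim d^{5/6}\Delta^{1/3}HT^{2/3}\iota+
\begin{cases}
\sqrt{H^3T}\,\ell,&D\le\ell/\sqrt K,\\
(H^2T\ell)^{2/3}D^{1/3},&\ell/\sqrt K\le D\lesssim K\ell,\\
H^2D,&D\gtrsim K\ell .
\end{cases}
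\end{equation}
Without the condition $w\lesssim K$, the same holds with $d\sqrt{H^3T}\,\iota$ added to the right-hand side.
\end{theorem}

Both theorems are proved in Section~\ref{sec:proof}.

\begin{remark}[Window length]\label{rem:window}
The original statement omits the condition $w\lesssim K$, but its proof uses it, in the form $\lceil K/w\rceil\lesssim K/w$, when summing the bonuses. Without it, \eqref{eq:main} is false. Take one state, $H=1$, $K=d$ and $\cA=[d]$. Let $\phi(s,a)$ be the $a$-th standard basis vector, let $\theta_1^k$, $\xi_1^k$ and $\psi$ all equal the first one, and let the benchmark play action $1$. Then $P_T=0$, and $\Delta=d^{-5}$ is a valid budget. Since $\Lambda_1^k\preceq dI_d$, we have $B_1^k\ge1$, and hence $Q_1^k\equiv1$. The policy stays uniform and the regret is $d-1$. For $\zeta=1/2$, however, the right-hand side of \eqref{eq:main} is $O(\sqrt{d\log d})$.
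\end{remark}

\paragraph{Comparison.}
The quantity $P_T$ enters \eqref{eq:main} only through the choice of $\tau$. If $w\le K$ and we take $\tau=w$ instead, with the same formulas for $\alpha$ and $w$, then \eqref{eq:general} gives
\[
\DReg(T)\lesssim d^{5/6}\Delta^{1/3}HT^{2/3}\bigl(\iota+\sqrt{\log|\cA|}/d\bigr).
\]
When $\log|\cA|\le d^2\iota^2$, this matches the bound that \citet{zhong} prove for their value iteration algorithm SW-LSVI-UCB, however large $P_T$ is.

\section{Proof of Theorems~\ref{thm:general} and~\ref{thm:main}}\label{sec:proof}

Until Section~\ref{sec:tuning} we assume $K\ge5$, so that $\iota\ge1$. All the non-stationarity is measured by the drift near episode $j$,
\[
\epsilon_h^j=\sum_{2\le i\le K,\ |i-j|<w+\tau}\bigl(\|\theta_h^i-\theta_h^{i-1}\|_2+H\sqrt d\,\|\xi_h^i-\xi_h^{i-1}\|_2\bigr).
\]
Each $i$ is counted for fewer than $2(w+\tau)$ values of $j$, so
\begin{equation}\label{eq:drift}
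\sum_{j,h}\epsilon_h^j\le2(w+\tau)H\sqrt d\,\Delta .
\end{equation}
Also, if $M=I_d+\sum_tx_tx_t^\top$ for at most $K$ vectors with $\|x_t\|_2\le H\sqrt d$, then
\begin{equation}\label{eq:det}
\det M\le(1+dH^2K)^d\le(dT/2)^{2d}.
\end{equation}

\subsection{Optimism on Average}
The following deterministic lemma is the only place where the benchmark is handled.

\begin{lemma}[Optimism on Average]\label{lem:avg}
Let $\cI$ be a segment and $j\in\cI$. Suppose that $Q_h^k\ge\cT_h^jV_{h+1}^k-\epsilon_h^j$ for all $k\in\cI$ and $h\in[H]$. Then every policy $\pi$ satisfies
\[
V_1^{\pi,j}\le\frac1{|\cI|}\sum_{k\in\cI}V_1^k+H\gamma_\cI+\sum_{h=1}^H\epsilon_h^j,
\qquad\text{where }\gamma_\cI=\frac{\log|\cA|}{\alpha|\cI|}+\frac{\alpha H^2}8 .
\]
\end{lemma}

\begin{proof}
Let a bar denote the average over $k\in\cI$. The normalizing constants in \eqref{eq:policy} telescope, so Hoeffding's lemma gives, for every $h$ and $s$,
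\[
\frac1{|\cA|}\sum_ae^{\alpha|\cI|\bar Q_h(s,a)}
=\prod_{k\in\cI}\sum_a\pi_h^k(a\mid s)\,e^{\alpha Q_h^k(s,a)}
\le\prod_{k\in\cI}e^{\alpha V_h^k(s)+\alpha^2H^2/8}.
\]
Keeping the largest term on the left and taking logarithms yields
\begin{equation}\label{eq:greedy}
\max_a\bar Q_h(s,a)\le\bar V_h(s)+\gamma_\cI .
\end{equation}
Since $\cT_h^j$ is affine, the hypothesis averages to $\cT_h^j\bar V_{h+1}\le\bar Q_h+\epsilon_h^j$. So if $V_{h+1}^{\pi,j}\le\bar V_{h+1}+c$ for a constant $c$, then
\[
V_h^{\pi,j}(s)\le\max_a(\cT_h^j\bar V_{h+1})(s,a)+c\le\bar V_h(s)+\gamma_\cI+\epsilon_h^j+c .
\]
The claim follows by backward induction from $V_{H+1}^{\pi,j}=\bar V_{H+1}=0$.
\end{proof}

\subsection{Model Prediction Error Term}
To verify the hypothesis of Lemma~\ref{lem:avg}, we compare the estimate of episode $k$ with every model of its segment.

\begin{lemma}[Upper Confidence Bound]\label{lem:ucb}
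With probability at least $1-\zeta/2$, for all $h$ and all $j,k$ in a common segment,
\[
-\epsilon_h^j\le Q_h^k-\cT_h^jV_{h+1}^k\le2B_h^k+2\Gamma_h^k+\epsilon_h^j .
\]
\end{lemma}

\begin{proof}
Fix $k$ and $h$, and let $t$ range over $W_k$. Both regressions have the form
\[
\hat u=M^{-1}\sum_tx_t(x_t^\top u^t+e_t),\qquad M=I_d+\sum_tx_tx_t^\top,
\]
and are evaluated at a feature $x$. For rewards, $u^t=\theta_h^t$, $x_t=\phi(z_h^t)$, $x=\phi(s,a)$ and $e_t=0$. For transitions, $u^t=\xi_h^t$, $x_t=\eta_h^t(z_h^t)$, $x=\eta_h^k(s,a)$ and $e_t=V_{h+1}^t(s_{h+1}^t)-(\PP_h^tV_{h+1}^t)(z_h^t)$. Put $Z=\sum_te_tx_t$.

\medskip\noindent\textbf{Drift.}
By Assumption~\ref{as:orth}, each $x_t$ is parallel or orthogonal to $x$. Hence $x_tx_t^\top x=c_tx$ for some $c_t\ge0$, and $M^{-1}x=x/(1+c)$ with $c=\sum_tc_t$. Therefore
\[
x^\top(\hat u-u^j)=x^\top M^{-1}(Z-u^j)+\sum_t\frac{c_t}{1+c}\,x^\top(u^t-u^j).
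\]
The weights sum to at most one, and $\|u^j\|_{M^{-1}}\le\sqrt d$, so
\begin{equation}\label{eq:ridge}
|x^\top(\hat u-u^j)|\le\bigl(\|Z\|_{M^{-1}}+\sqrt d\bigr)\|x\|_{M^{-1}}+\|x\|_2\max_t\|u^t-u^j\|_2,
\end{equation}
where an empty maximum is zero. Every $t\in W_k$ has $|t-j|<w+\tau$. By the triangle inequality, the last terms of \eqref{eq:ridge} for the two regressions add up to at most $\epsilon_h^j$.

\medskip\noindent\textbf{Noise.}
For rewards, $Z=0$ and the first term of \eqref{eq:ridge} is $B_h^k(s,a)$. For transitions it is at most $\Gamma_h^k(s,a)$, provided that
\begin{equation}\label{eq:noise}
\|Z\|_{M^{-1}}\le(H-1)\sqrt{d\iota}.
\end{equation}
If $H=1$, then $Z=0$. Otherwise let $\sigma=(H-1)/2$. Given the history up to $z_h^t$, the vector $x_t$ is known, and $e_t$ is centered and lies in an interval of length $2\sigma$. Applying Hoeffding's lemma successively in $t$ gives, for every $g\in\RR^d$,
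\[
\EE\exp\bigl(g^\top Z/\sigma-g^\top(M-I_d)g/2\bigr)\le1 .
\]
Integrating over $g\sim N(0,I_d)$ gives $\EE\bigl[(\det M)^{-1/2}\exp(\|Z\|_{M^{-1}}^2/(2\sigma^2))\bigr]\le1$. By Markov's inequality and \eqref{eq:det}, with probability at least $1-\zeta/(2T)$,
\[
\exp\bigl(\|Z\|_{M^{-1}}^2/(2\sigma^2)\bigr)\le(2T/\zeta)(dT/2)^d\le e^{2d\iota},
\]
which is \eqref{eq:noise}. This event does not depend on $j,s,a$, so a union bound over the $T$ pairs $(k,h)$ suffices.

\medskip
Since $\cT_h^jV_{h+1}^k=\phi^\top\theta_h^j+(\eta_h^k)^\top\xi_h^j$, adding the two instances of \eqref{eq:ridge} proves the lemma for the quantity inside the projection in \eqref{eq:Q}. The projection moves this quantity toward $\cT_h^jV_{h+1}^k\in[0,H-h+1]$ without crossing it, and so preserves both inequalities.
\end{proof}

\subsection{Bonus Term}
Let $m=\lceil K/w\rceil$, and define the truncated confidence widths
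\[
b_h^k=\bigl(1\wedge\|\phi\|_{(\Lambda_h^k)^{-1}}\bigr)+\bigl(1\wedge\|\eta_h^k\|_{(A_h^k)^{-1}}\bigr),
\qquad U_k=\sum_{h=1}^Hb_h^k(z_h^k)\in[0,2H].
\]
Write $\EE_k$ for the expectation given the first $k-1$ episodes.

\begin{lemma}[Sum of Widths]\label{lem:bonus}
With probability at least $1-\zeta/2$, we have $\sum_k\EE_kU_k\le5H\sqrt{dKm\iota}$.
\end{lemma}

\begin{proof}
Fix $h$ and one of the two regressions, with observed features $x_k$ and matrices $M_k$. Split $[K]$ into $m$ intervals of length at most $w$. For such an interval $J$, let $G_k=I_d+\sum_{t\in J,\,t<k}x_tx_t^\top$, so that $G_k\preceq M_k$ for $k\in J$. Using $1\wedge y\le\log_2(1+y)$ for $y\ge0$, and then \eqref{eq:det},
\[
\sum_{k\in J}1\wedge\|x_k\|_{M_k^{-1}}^2
\le\sum_{k\in J}\log_2\bigl(1+\|x_k\|_{G_k^{-1}}^2\bigr)
=\sum_{k\in J}\log_2\frac{\det G_{k+1}}{\det G_k}\le3d\iota .
\]
By Cauchy--Schwarz, $\sum_{k=1}^K1\wedge\|x_k\|_{M_k^{-1}}\le\sqrt{3dKm\iota}$, and hence $\sum_kU_k\le2H\sqrt{3dKm\iota}$. By the Azuma--Hoeffding inequality, $\sum_k(\EE_kU_k-U_k)\le H\sqrt{2K\iota}$ with probability at least $1-\zeta/2$. Finally, $2\sqrt3+\sqrt2<5$.
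\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
\begin{proof}
Work on the events of Lemmas~\ref{lem:ucb} and~\ref{lem:bonus}, and write $\DReg(T)=\cR_1+\cR_2$ with
\[
\cR_1=\sum_{k=1}^K\bigl(V_1^{\pi^{*,k},k}-V_1^k\bigr)(s_1),\qquad
\cR_2=\sum_{k=1}^K\bigl(V_1^k-V_1^{\pi^k,k}\bigr)(s_1).
\]
The lower bound in Lemma~\ref{lem:ucb} lets us apply Lemma~\ref{lem:avg} to every $j$, with $\pi=\pi^{*,j}$. On summing over $j$, the average over a segment $\cI$ is counted $|\cI|$ times, so
\begin{equation}\label{eq:R1}
\cR_1\le H\sum_\cI|\cI|\gamma_\cI+\sum_{j,h}\epsilon_h^j
=\frac{\rho H\log|\cA|}\alpha+\frac{\alpha H^3K}8+\sum_{j,h}\epsilon_h^j .
\end{equation}
Next, $Q_h^k-\cT_h^kV_{h+1}^k\le H$ and $\beta'\ge\max\{\beta,H\}$. Together with the upper bound in Lemma~\ref{lem:ucb} for $j=k$, this gives $Q_h^k-\cT_h^kV_{h+1}^k\le2\beta'b_h^k+\epsilon_h^k$ on all of $\cS\times\cA$. These functions are determined before episode $k$, so we may integrate the inequality against the conditional law of $z_h^k$. The left-hand side becomes
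\[
\EE_k\bigl[V_h^k(s_h^k)-r_h^k(z_h^k)-V_{h+1}^k(s_{h+1}^k)\bigr],
\]
whose sum over $h$ is $V_1^k(s_1)-V_1^{\pi^k,k}(s_1)$. Thus, by Lemma~\ref{lem:bonus},
\begin{equation}\label{eq:R2}
\cR_2\le2\beta'\sum_k\EE_kU_k+\sum_{k,h}\epsilon_h^k\le10C'dH^2\iota\sqrt{Km}+\sum_{k,h}\epsilon_h^k .
\end{equation}
Adding \eqref{eq:R1} and \eqref{eq:R2} and using \eqref{eq:drift} proves \eqref{eq:general}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:tuning}
\begin{proof}
If $|\cA|=1$, the regret is zero. Otherwise the last term of \eqref{eq:main} is $\gtrsim H^2$ in each of its three cases, which settles $K\le4$ because the regret is at most $HK$. For $K\ge5$ we substitute into \eqref{eq:general}. The terms involving $w$ are at most a constant times
\[
wH\sqrt d\,\Delta+dH^2\iota\bigl(K/\sqrt w+\sqrt K\bigr)\lesssim d^{5/6}\Delta^{1/3}HT^{2/3}\iota+d\sqrt{H^3T}\,\iota .
\]
If $w\lesssim K$, then $\sqrt K\lesssim K/\sqrt w$ and the last term can be dropped. Since $\rho\le2K/\tau$, the other terms of \eqref{eq:general} satisfy
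\[
\tfrac98H^2\ell\sqrt{\rho K}+4\tau H\sqrt d\,\Delta\lesssim H^2\bigl(K\ell/\sqrt\tau+\tau D\bigr).
\]
\begin{itemize}
\item If $D\le\ell/\sqrt K$, then $\tau=K$, and the right-hand side is at most $2H^2\ell\sqrt K=2\sqrt{H^3T}\,\ell$.
\item If $\ell/\sqrt K\le D\le K\ell$, then $\tau$ is within a factor $2$ of $(K\ell/D)^{2/3}$, and the right-hand side is $\lesssim H^2(K\ell)^{2/3}D^{1/3}=(H^2T\ell)^{2/3}D^{1/3}$.
\item If $D\ge K\ell$, then $\tau=1$, and the right-hand side is at most $2H^2D$.
\end{itemize}
The last two bounds have the same order when $D=\Theta(K\ell)$, so the boundary between them may be moved by a constant factor.
\end{proof}

\section{Conclusion}
Averaged over a segment, PROPO's estimates satisfy the inequalities of optimistic value iteration up to small errors. This gives a short proof of the theorem of \citet{zhong}, and shows that the variation budget of the model alone controls the dynamic regret. Lemma~\ref{lem:avg} uses no linear structure, so it also applies to other evaluation procedures that are pointwise optimistic. Orthogonality is used only for \eqref{eq:ridge}; we do not address whether PROPO attains the same rate without it.

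\appendix
\section{Learning Adversarial Rewards}\label{app:adv}
This appendix is not needed for the theorems above. \citet{zhong} also consider arbitrary rewards $r_h^k:\cS\times\cA\to[0,1]$ that are chosen before episode $k$ and revealed in full. The algorithm then uses $r_h^k$ in place of $\phi^\top\hat\theta_h^k+B_h^k$ in \eqref{eq:Q}. The same induction applies, again without visitation measures.

\begin{theorem}
Suppose that the parts of Assumptions~\ref{as:linear}, \ref{as:budget} and~\ref{as:orth} concerning transitions hold. Then Theorem~\ref{thm:general} holds for this variant, with the third term of \eqref{eq:general} replaced by $6(w+\tau)H\sqrt d\,\Delta_P+\tau HP_T$. For $\Delta_P>0$, Theorem~\ref{thm:main} holds with $\Delta_P$ in place of $\Delta$, both in the parameters and in the bound.
\end{theorem}

\begin{proof}
Delete the reward terms from $\epsilon_h^j$ and $b_h^k$, and count $r^k$ as part of the history before episode $k$. Then \eqref{eq:drift} holds with $\Delta_P$, and the transition part of the proof of Lemma~\ref{lem:ucb} gives
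\[
-\epsilon_h^j\le Q_h^k-r_h^k-\PP_h^jV_{h+1}^k\le2\Gamma_h^k+\epsilon_h^j
\]
for $j,k$ in a common segment. In particular, \eqref{eq:R2} is unchanged.

Fix a segment $\cI$ and $j\in\cI$. Let $\bar V_h^*$ be the average of $V_h^{\pi^{*,k},k}$ over $k\in\cI$, and let $p_h^\cI$ be the part of $P_T$ contributed by step $h$ and episodes in $\cI$. In the Bellman equation for $V_h^{\pi^{*,k},k}$, replacing $\pi_h^{*,k}$ by $\pi_h^{*,j}$ costs at most $Hp_h^\cI$, and replacing $\PP_h^k$ by $\PP_h^j$ costs at most $\epsilon_h^j$. Averaging over $k$, and using \eqref{eq:greedy} for the second line, we obtain
\begin{align*}
\bar V_h^*&\le\la\bar r_h+\PP_h^j\bar V_{h+1}^*,\,\pi_h^{*,j}\ra+\epsilon_h^j+Hp_h^\cI,\\
\bar V_h&\ge\la\bar r_h+\PP_h^j\bar V_{h+1},\,\pi_h^{*,j}\ra-\epsilon_h^j-\gamma_\cI .
\end{align*}
The rewards cancel on subtraction, and backward induction gives $\bar V_1^*-\bar V_1\le\sum_h(\gamma_\cI+2\epsilon_h^j+Hp_h^\cI)$. Summing over $j\in[K]$,
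\[
\cR_1\le H\sum_\cI|\cI|\gamma_\cI+2\sum_{j,h}\epsilon_h^j+\tau HP_T .
\]
Adding \eqref{eq:R2} proves the first claim. The second follows by the substitution in Section~\ref{sec:tuning}, since $\tau HP_T\le\tau H^2D$.
\end{proof}

\end{document}
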